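\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\sP}{\mathscr P}
\newcommand{\rd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Div}{div}
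\DeclareMathOperator{\diag}{diag}

\title{\textbf{Timescale Separation Replaces Lazy Training: Global Optimality and Representation Learning in Mean-Field Actor-Critic at Every Scale}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for neural actor-critic (AC) with a temporal-difference (TD) critic keep the critic close to its initialization, or add noise and entropic regularization that bias its limit. We show that a separation of timescales can take the place of both devices. We study finite Markov decision processes and a class of homogeneous two-layer critics, which includes squared-ReLU networks with Gaussian initialization. The critic follows the Wasserstein semigradient flow of TD, the actor follows replicator dynamics, and the reward is switched on gradually at the start. At every output scale, and for almost every reward and initial policy, a large enough fixed timescale ratio makes the policy and the critic converge exponentially fast to the exact optimum. No restart, projection, target network or noise is used. The features may travel arbitrarily far, and the result holds at large finite width. We also identify the learned representation. It is the parallel transport of the initialization along the path of value functions. With weight decay, it instead approaches the smallest norm among all networks that represent the optimal value function. The proofs rest on a path-lifting theorem: the tangent kernel of a fully supported network stays invertible along a generic path of outputs, even where the path crosses the critical values of the network.
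\end{abstract}

\section{Introduction}

An actor-critic (AC) method \citep{konda} maintains a policy and an estimate of its action value function, and improves each with the help of the other. When the critic is a neural network, it also learns its own features. This is a main reason for using a network, and it is the main obstacle to a convergence proof. Temporal-difference (TD) learning is not a gradient method, and with moving features it can diverge even on-policy \citep{tvr}.

\citet{source} proposed a mean-field model of this situation. The critic is a distribution of neurons driven by a Wasserstein semigradient flow. The actor follows the replicator dynamics that arise from proximal policy optimization (PPO), on a slower timescale. They asked whether this system finds the optimal policy outside the kernel regime, and how its features evolve. Their answer requires a large output scale $\alpha$. The critic is restarted whenever it moves a Wasserstein distance of order $1/\alpha$, and the bound on the time-averaged suboptimality has a floor of order $\alpha^{-1/2}$. The guarantee thus becomes exact only as the permitted motion of the features shrinks to zero. This leaves the following question.
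\begin{center}
\emph{If the critic is free to move arbitrarily far from its initialization, does two-timescale AC still reach the optimal policy, and which representation does it end with?}
\end{center}

We answer both parts for finite Markov decision processes (MDPs) and a class of homogeneous networks. Besides removing the restarts, we make one change to the dynamics. During an initial interval, the reward is interpolated from the one that the untrained critic already evaluates correctly to the true one. We call this a warm-up. Fix any $\alpha>0$, however small. For almost every reward and initial policy, and every large enough timescale ratio $\eta$, we prove the following.
\begin{itemize}
\item The policy converges to the optimal policy, and the critic to the optimal action value function $Q^*$. Convergence is exponential, holds for the last iterate, and has no error floor (Theorem \ref{thm:ac}). It persists at large finite width (Corollary \ref{cor:relu}).
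\item Uniformly in time, the distribution of neurons is within $O(1/\eta)$ of an explicit curve. This curve starts at the initialization and, at each instant, makes the smallest Wasserstein displacement that keeps up with the value function (Theorem \ref{thm:ac}).
\item If weight decay is added on the actor's timescale, the policy still converges exactly. The squared norm of the critic ends arbitrarily close to the global minimum over all networks that represent $Q^*$ (Theorem \ref{thm:norm}).
\end{itemize}

A fast TD critic with a small error can track a slowly moving target as long as its tangent kernel is invertible. The difficulty is to show that the kernel remains invertible while the features move. The outputs at which it can be singular form a null set. However, this set can contain separating hypersurfaces, so a value path cannot be perturbed to avoid it. Our main technical result, Theorem \ref{thm:lift}, shows that a wide network passes through such hypersurfaces. There are three steps. Transversality shows that a generic path meets only countably many singular directions at each time. A Lipschitz estimate for the least eigenvalue then shows that, if the kernel degenerated, the training signal would settle on one of these directions. Finally, a signal with a settled direction makes an open cone of neurons grow, and these neurons prevent the degeneration.

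\vskip4pt
\noindent{\bf Related Work.}
In the kernel regime, neural TD and neural AC are analyzed by \citet{cai}, \citet{liu} and \citet{wang}. The mean-field analyses of \citet{zhang20} and \citet{source} need a large output scale. \citet{agazzi} prove convergence of lazy TD, and show that mean-field TD has the correct limit if it converges. \citet{bb} obtain convergence under a conditioning assumption on the kernel. Outside the lazy regime, the strongest results we know use Langevin noise. \citet{yamamoto} analyze a regularized AC with a double-loop critic. \citet{settai} prove last-iterate convergence of noisy single-loop TD and soft Q-learning when the entropic relaxation dominates the sensitivity of the bootstrap target, and their limit is biased. For the related descent-ascent flow, noise does not rule out oscillation \citep{mourrat}. To our knowledge, no earlier result gives exact convergence of noiseless mean-field TD or AC at an arbitrary output scale without assuming that the trajectory converges. Several of the cited results allow continuous state spaces and have explicit constants, which ours do not.

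We borrow several ideas. The growing cone of neurons is the escape mechanism of \citet{cb18}, developed by \citet{woj} and \citet{petit}. In those works, and in the implicit bias theorem of \citet{cb20}, convergence of the flow or of its driving signal is a hypothesis. Here the convergence of the signal is proved. Our lift is a Gauss-Newton flow with a prescribed output path. \citet{arbel} identify degeneration of the kernel as the obstruction to mean-field Gauss-Newton flows, and exclude it near an interpolating network. The use of transversality follows the probability-one homotopy method of \citet{chow}, and continuation has been used for fitted Q-iteration by \citet{laan}. The tracking estimate is in the style of singular perturbation theory \citep{khalil}, with the inverse kernel as a metric as in \citet{agazzi}. Slow norm descent along a set of interpolants is studied for supervised learning by \citet{boursier}. The actor estimate adapts \citet{agarwal} and \citet{khod}. The view that features are shaped by the value-improvement path is due to \citet{dabney}.

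\vskip4pt
\noindent{\bf Notation.}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator and $L^2$ norms, and $\one$ for the all-ones vector. ``Almost every'' and ``null'' refer to Lebesgue measure. Countable sets may be finite or empty.

\section{Background}

This section fixes the decision problem and the parameterization of the critic.

\subsection{Policy Optimization}

Consider an MDP with a finite state space $\cS$, a finite action space $\cA$ with $|\cA|\ge2$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and a reward $r$. Put $\cX=\cS\times\cA$ and $n=|\cX|$, and identify functions on $\cX$ with vectors in $\RR^n$. Let $\Pi$ be the set of policies, and $\Pi^\circ$ the set of those that give every action positive probability. A policy $\pi$ has transition matrix and action value function
\[
P^\pi\bigl(x,(s',a')\bigr)=P(s'\,|\,x)\,\pi(a'\,|\,s'),\qquad Q^\pi=(I-\gamma P^\pi)^{-1}r,
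\]
and state value function $V^\pi(s)=\sum_a\pi(a\,|\,s)Q^\pi(s,a)$. The optimal value functions are $Q^*$ and $V^*$. If each $Q^*(s,\cdot)$ has a unique maximizer $a^*(s)$, then exactly one policy $\pi^*$ is optimal from every state, and we define the gap
\[
\Delta=\min_{s}\min_{a\ne a^*(s)}\bigl\{Q^*(s,a^*(s))-Q^*(s,a)\bigr\}>0 .
\]

The critic is trained under the weighting distribution of \citet{source}. Fix a distribution $\phi$ on $\cX$ with full support and state marginal $\phi_\cS$, and set
\[
\nu^\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\Bigl(\tfrac12\phi+\tfrac12\phi_\cS\otimes\pi\Bigr)(P^\pi)^k .
\]

\subsection{Networks on the Wasserstein Space}

Let $\sP_2(\RR^D)$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$. Given a neuron $\sigma(x;\theta)$ and an output scale $\alpha>0$, define
\[
\Phi(\theta)=\bigl(\alpha\,\sigma(x;\theta)\bigr)_{x\in\cX}\in\RR^n,\qquad f_v(\theta)=\inp{v}{\Phi(\theta)}\quad(v\in\RR^n).
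\]
We regard $\nabla\Phi(\theta)$ as a $D\times n$ matrix, so that $\nabla f_v=(\nabla\Phi)v$. A distribution of neurons $\rho\in\sP_2(\RR^D)$ has output and tangent kernel
\[
Q(\rho)=\int\Phi\,\rd\rho,\qquad K(\rho)=\int\nabla\Phi^\top\nabla\Phi\,\rd\rho .
\]
A network of width $M$ corresponds to an empirical measure with $M$ atoms.

\section{Algorithm}

\noindent{\bf Two-timescale actor-critic.}
Write $Q_t=Q(\rho_t)$. Given a timescale ratio $\eta>0$ and a weight decay $\lambda\ge0$, the critic and the actor evolve simultaneously by
\begin{align}
\text{MF-TD:}\quad&\partial_t\rho_t=-\Div\bigl(\rho_t\,(\eta\nabla f_{\delta_t}(\theta)-\lambda\theta)\bigr),\qquad \delta_t=\diag(\nu^{\pi_t})\bigl(r_t+\gamma P^{\pi_t}Q_t-Q_t\bigr),\label{eq:td}\\
\text{MF-PPO:}\quad&\dot\pi_t=\cF(\pi_t,Q_t),\qquad \cF(\pi,Q)(a\,|\,s)=\pi(a\,|\,s)\Bigl(Q(s,a)-\sum_{a'}\pi(a'\,|\,s)Q(s,a')\Bigr).\label{eq:ppo}
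\end{align}
For $\lambda=0$ and $r_t=r$, these are the equations of \citet{source}, with a constant factor $\alpha^{-2}$ absorbed into $\eta$. If $\rho_0$ is an empirical measure, then \eqref{eq:td} is expected semigradient TD for the finite network. Solutions are defined through their characteristics in \S\ref{app:bg}.

\vskip4pt
\noindent{\bf Initialization and warm-up.}
Fix a reference law $\bar\rho_0\in\sP_2(\RR^D)$ with full support, such as a Gaussian, and put $\bar Q_0=Q(\bar\rho_0)$. The actual initialization $\rho_0$ is $\bar\rho_0$ or a measure near it. Fix a smooth function $c:[0,\infty)\to[0,1]$ with $c(0)=0$, $c>0$ on $(0,\infty)$, and $c=1$ on $[1,\infty)$. It may reach $1$ as early as we like. The reward in \eqref{eq:td} is
\[
r_t=c(t)\,r+(1-c(t))\,(I-\gamma P^{\pi_t})\bar Q_0 .
\]
In our main example $\bar Q_0=\alpha\one$, so this is simply $r_t=c(t)r+(1-c(t))(1-\gamma)\alpha\one$. In general,
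\begin{equation}\label{eq:target}
\delta_t=H^{\pi_t}\bigl(Y(t,\pi_t)-Q_t\bigr),\quad H^\pi=\diag(\nu^\pi)(I-\gamma P^\pi),\quad Y(t,\pi)=c(t)Q^\pi+(1-c(t))\bar Q_0 .
\end{equation}

\vskip4pt
\noindent{\bf The value path.}
With an exact critic, the policy and its value would follow
\begin{equation}\label{eq:ideal}
\dot{\bar\pi}_t=\cF(\bar\pi_t,\bar Q_t),\qquad \bar Q_t=Y(t,\bar\pi_t),\qquad\bar\pi_0=\pi_0 .
\end{equation}
We call $(\bar Q_t)_{t\ge0}$ the value path. It depends on the network only through $\bar Q_0$.

\section{Main Result}

We prove in \S\ref{sec:lift} that a wide network can follow a generic path of outputs. We apply this to the convergence of AC in \S\ref{sec:ac}, and to the effect of weight decay in \S\ref{sec:norm}.

\subsection{Lifting Value Paths to the Wasserstein Space}\label{sec:lift}

The following assumption is in force throughout.

\begin{assumption}[Homogeneous Network]\label{asp:nn}
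The map $\Phi:\RR^D\to\RR^n$ has three properties.
\begin{itemize}
\item[(i)] It is differentiable, $\nabla\Phi$ is $L$-Lipschitz, and $\Phi(s\theta)=s^2\Phi(\theta)$ for $s\ge0$.
\item[(ii)] There are finitely many real-analytic maps $\Psi_j:\RR^D\setminus\{0\}\to\RR^n$ such that, at each $\theta\ne0$, we have $(\Phi,\nabla\Phi)(\theta)=(\Psi_j,\nabla\Psi_j)(\theta)$ for some $j$.
\item[(iii)] There is $B>0$ such that every $\theta$ admits a $\theta'$ with $(\Phi,\nabla\Phi)(\theta')=(\Phi,\nabla\Phi)(\theta)$ and $|\theta'|^2\le B\inp{\one}{\Phi(\theta)}$.
\end{itemize}
\end{assumption}

Property (iii) excludes cancellation between arbitrarily large neurons. The assumption holds for all $\alpha>0$ if it holds for one.

The set of outputs $\{Q(\rho):\rho\in\sP_2(\RR^D)\}$ is a convex cone that does not depend on $\alpha$. Let $\cC$ be its interior. The realizable rewards form the open set
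\[
\cR=\{r\in\RR^n: Q^\pi\in\cC\text{ for all }\pi\in\Pi\}.
\]

\begin{lemma}[Examples]\label{lem:ex}
Assumption \ref{asp:nn} holds in the following cases.
\begin{itemize}
\item[(a)] The elements of $\cX$ are distinct unit vectors in $\RR^d$, and $\sigma(x;\theta)=(\theta^\top(x,1))_+^2$. Here $\cC=(0,\infty)^n$, so $\cR$ contains every positive reward. If $\bar\rho_0$ is the standard Gaussian, then $\bar Q_0=\alpha\one$.
\item[(b)] $\sigma(x;\theta)=\sigma_0(x;\theta)+b|\theta|^2$, where $\sigma_0$ satisfies (i) and (ii), the functions $\sigma_0(x;\cdot)$ are linearly independent, some orthogonal change of $\theta$ reverses the sign of $\sigma_0$, and $b>\max_{x,|\theta|=1}|\sigma_0(x;\theta)|$. Here every reward belongs to $\cR$ after adding a large enough constant.
\end{itemize}
\end{lemma}
\begin{proof}
The verification is in \S\ref{pf:ex}.
\end{proof}

In (a), the number of state-action pairs may be far larger than $d$. Case (b) allows signed neurons, for instance $\sigma_0(x;\theta)=|\theta|^2h(x;\theta/|\theta|)$ with an analytic sigmoidal unit $h$. Adding a constant to the reward does not change the optimal policy.

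Suppose that we want the output of the network to follow a given $C^1$ path $(q_t)_{t\ge0}$ with $q_0=Q(\bar\rho_0)$. The \emph{lift} of $q$ is the solution, started from $\bar\rho_0$, of
\begin{equation}\label{eq:lift}
\partial_t\bar\rho_t=-\Div\bigl(\bar\rho_t\,(\nabla f_{u_t}(\theta)-\lambda\theta)\bigr),\qquad u_t=K(\bar\rho_t)^{-1}(\dot q_t+2\lambda q_t).
\end{equation}
For $\lambda=0$, the field $\nabla f_{u_t}$ has the least $L^2(\bar\rho_t)$ norm among all velocity fields that give the output the velocity $\dot q_t$. In geometric terms, \eqref{eq:lift} is then the horizontal lift, or parallel transport, associated with the map $Q$ on the Wasserstein space. It is defined only while the kernel is invertible, which leads to the next definition.

\begin{definition}[Transversal Path]
The \emph{singular directions} at $q\in\RR^n$ are
\[
N(q)=\bigl\{v\in\RR^n:|v|=1,\ K(\rho)v=0\text{ for some }\rho\in\sP_2(\RR^D)\text{ with }Q(\rho)=q\bigr\}.
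\]
The set of \emph{critical values} is $\Sigma=\{q:N(q)\ne\emptyset\}$. A $C^1$ path $q$ is \emph{transversal at time $t$} if $N(q_t)$ is countable and $\inp{v}{\dot q_t}\ne0$ for every $v\in N(q_t)$.
\end{definition}

A transversal path is allowed to meet $\Sigma$, and this is needed. In Lemma \ref{lem:ex}(a), suppose that the vectors $(x,1)$ satisfy exactly one linear relation $\sum_xa_x(x,1)=0$, up to scaling. Every positive $q$ with $\sum_xa_x\sqrt{q(x)}=0$ is the output of a single neuron, and has the singular direction $v(x)\propto a_x/\sqrt{q(x)}$. The coefficients $a_x$ take both signs, so this hypersurface separates $\cC$. Every path between its two sides meets $\Sigma$. Transversality, in contrast, is generic.

\begin{lemma}[Generic Transversality]\label{lem:trans}
The set $\Sigma$ is null. Moreover, let $I$ be an open interval, $\Xi$ an open subset of a Euclidean space, and $q:I\times\Xi\to\RR^n$ a smooth submersion. Then for almost every $\xi\in\Xi$, the path $q(\cdot,\xi)$ is transversal at every $t\in I$.
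\end{lemma}
\begin{proof}
The proof is in \S\ref{pf:trans}.
\end{proof}

\begin{theorem}[Path Lifting]\label{thm:lift}
Let $\bar\rho_0\in\sP_2(\RR^D)$ have full support, and let $\lambda\ge0$. Let $q:[0,\infty)\to\RR^n$ be a $C^1$ path with $q_0=Q(\bar\rho_0)$ that lies in $\cC$ and is transversal at every $t>0$. Then the lift \eqref{eq:lift} exists for all time, and
\[
Q(\bar\rho_t)=q_t,\qquad K(\bar\rho_t)\succ0\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:lift}.
\end{proof}

The theorem places no restriction on $\alpha$ or on the length of the path.

\subsection{Global Optimality of Two-timescale AC at Every Scale}\label{sec:ac}

Fix $P$, $\gamma$, $\phi$, the network, its scale $\alpha>0$, the law $\bar\rho_0$ and the warm-up $c$. From now on $\bar\rho_t$ denotes the lift of the value path \eqref{eq:ideal}. We measure the distance from the idealized system by
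\[
\zeta=\eta^{-1}+W_2(\rho_0,\bar\rho_0).
\]

\begin{theorem}[Global Optimality and Evolution of the Representation]\label{thm:ac}
For almost every $(r,\pi_0)\in\cR\times\Pi^\circ$, the optimal policy $\pi^*$ is unique and the following holds for every $\lambda\ge0$. The lift $\bar\rho_t$ exists for all time. There are constants $C,\zeta_0>0$ such that, whenever $\zeta\le\zeta_0$, the system \eqref{eq:td}--\eqref{eq:ppo} has a global solution with these properties.
\begin{itemize}
\item[(i)] For all $t\ge0$,
\[
|\pi_t-\pi^*|\le Ce^{-\Delta t/2},\qquad |Q_t-Q^*|\le C\bigl(e^{-\Delta t/2}+\lambda/\eta\bigr),\qquad K(\rho_t)\succeq C^{-1}I .
\]
\item[(ii)] If $\lambda=0$, then $\rho_t$ and $\bar\rho_t$ both converge in $W_2$ as $t\to\infty$, and
\begin{equation}\label{eq:track}
\sup_{t\ge0}W_2(\rho_t,\bar\rho_t)\le C\zeta .
\end{equation}
If $\lambda>0$, the bound \eqref{eq:track} holds on each bounded time interval, with a constant that depends on the interval.
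\end{itemize}
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:ac}.
\end{proof}

For $\lambda=0$, part (i) gives exact convergence at fixed $\alpha$ and $\eta$. The exponent is determined by the MDP alone. Part (ii) describes the features throughout training. To leading order they are determined by the initialization and by the curve that the value function traces. They do not depend on the weighting distribution $\phi$, or on the speed at which that curve is traced.

The genericity can be supplied by the learner. Given any $r\in\cR$, draw a perturbed reward from a density on a small ball around $r$, and draw $\pi_0$ from a density on $\Pi^\circ$. The theorem then applies almost surely. There are finitely many deterministic policies, and their values are continuous in the reward. Hence, if the ball is small enough, the limiting policy is exactly optimal for the original reward.

\begin{corollary}[Finite Squared-ReLU Critics]\label{cor:relu}
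Take the network of Lemma \ref{lem:ex}(a) with any $\alpha>0$, let $\lambda=0$, and initialize its $M$ neurons independently from the standard Gaussian $\bar\rho_0$. For almost every $(r,\pi_0)\in(0,\infty)^n\times\Pi^\circ$ there is $\eta_0$ with the following property. With probability tending to one as $M\to\infty$, for all $\eta\ge\eta_0$, the pair $(\pi_t,Q_t)$ converges exponentially fast to $(\pi^*,Q^*)$, and $\rho_t$ has a limit $\rho_\infty$ that satisfies
\[
W_2(\rho_\infty,\bar\rho_0)\ge\frac{1}{\sqrt2}\Bigl(\sqrt{\max_xQ^*(x)/\alpha}-1\Bigr),\qquad \frac{K(\rho_\infty)(x,x)}{K(\bar\rho_0)(x,x)}=\frac{Q^*(x)}{\alpha}.
\]
\end{corollary}
\begin{proof}
By the law of large numbers, the empirical measure converges to $\bar\rho_0$ weakly and in second moment, hence in $W_2$ \citep[Theorem 6.9]{villani}. Apply Theorem \ref{thm:ac} with $\eta_0=2/\zeta_0$. The quantity $\sqrt{Q(\rho)(x)/\alpha}$ is the $L^2(\rho)$ norm of $(\theta^\top(x,1))_+$, so it is $\sqrt2$-Lipschitz in $W_2$. This gives the inequality. The identity follows from $K(\rho)(x,x)=8\alpha\,Q(\rho)(x)$.
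\end{proof}

For small $\alpha$, the neurons therefore move much farther than their initial size. The kernel also changes shape, since its diagonal starts constant and ends proportional to $Q^*$.

\subsection{The Representation Selected by Weight Decay}\label{sec:norm}

Define the representation cost of an output $q$ by
\[
\cB(q)=\inf\Bigl\{\int|\theta|^2\,\rd\rho:\ \rho\in\sP_2(\RR^D),\ Q(\rho)=q\Bigr\}.
\]
By homogeneity, this is the least total weight of a nonnegative combination of unit neurons that equals $q$. It is the variation, or Barron, cost of the network \citep{bach}. It is an $\ell_1$-type cost over all possible features, whereas a fixed kernel gives an $\ell_2$-type cost.

\begin{theorem}[Global Minimality of the Representation]\label{thm:norm}
For almost every $(r,\pi_0)\in\cR\times\Pi^\circ$ and every $\lambda>0$,
\[
\lim_{t\to\infty}\int|\theta|^2\,\rd\bar\rho_t=\cB(Q^*).
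\]
Moreover, for every $\varepsilon>0$ there are $T_\varepsilon,\zeta_\varepsilon>0$ such that, whenever $\zeta\le\zeta_\varepsilon$, the solution of \eqref{eq:td}--\eqref{eq:ppo} satisfies
\[
\int|\theta|^2\,\rd\rho_t\le\cB(Q^*)+\varepsilon\qquad\text{for all }t\ge T_\varepsilon .
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:norm}.
\end{proof}

The proof constructs a vector $p_\infty$ with $2f_{p_\infty}(\theta)\le|\theta|^2$ for all $\theta$, such that $\int(|\theta|^2-2f_{p_\infty})\,\rd\bar\rho_t\to0$. The weight of the critic thus concentrates on the directions where equality holds. Every minimum-cost representation of $Q^*$ is supported on these directions.

\appendix

\section{Supplement to the Background}\label{app:bg}

\subsection{Lagrangian Form of the Dynamics}

Let $\Omega$ be a probability space and $\HH=L^2(\Omega;\RR^D)$. If $\Theta\in\HH$ has law $\rho$, we write $Q(\Theta)$ and $K(\Theta)$ for $Q(\rho)$ and $K(\rho)$. Define the linear map $G(\Theta):\RR^n\to\HH$ by $G(\Theta)u=\nabla f_u(\Theta)$. Since $\nabla\Phi$ is Lipschitz, $Q$ is continuously differentiable on $\HH$ with derivative $G^*$, and $K=G^*G$. Furthermore,
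\begin{equation}\label{eq:G}
\|G(\Theta)-G(\Theta')\|\le L\|\Theta-\Theta'\|,\qquad G(\Theta)^*\Theta=2Q(\Theta),\qquad \|G(\Theta)\|^2\le L^2B\inp{\one}{Q(\Theta)} .
\end{equation}
The second relation is Euler's identity. The third follows from $\|\nabla\Phi(\theta)\|=\|\nabla\Phi(\theta')\|\le L|\theta'|$, with $\theta'$ as in Assumption \ref{asp:nn}(iii). In particular, a bounded output implies a bounded kernel.

By a solution of \eqref{eq:td} or \eqref{eq:lift} we mean the law of a solution in $\HH$ of
\begin{equation}\label{eq:control}
\dot\Theta_t=G(\Theta_t)u_t-\lambda\Theta_t ,
\end{equation}
with $u_t=\eta\delta_t$ or with $u_t$ as in \eqref{eq:lift}, respectively. The resulting vector fields are locally Lipschitz, in the second case on the open set $\{K\succ0\}$. Maximal solutions therefore exist and are unique. We have $\Theta_t=X_t(\Theta_0)$, where $X_t$ is the flow of the globally Lipschitz field $\nabla f_{u_t}(\theta)-\lambda\theta$. The map $X_t$ is a homeomorphism of $\RR^D$ that fixes the origin. Thus full support is preserved, and the law of $\Theta_t$ does not depend on the choice of $\Omega$.

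Along \eqref{eq:control}, the kernel $K_t=K(\Theta_t)$ is locally Lipschitz in time, and
\begin{equation}\label{eq:QK}
\dot Q_t=K_tu_t-2\lambda Q_t,\qquad \|\dot K_t\|\le2(L|u_t|+\lambda)\|K_t\|\quad\text{for almost every }t .
\end{equation}
The first relation follows from \eqref{eq:G}. For the second, $\tilde\Theta_t=e^{\lambda t}\Theta_t$ solves \eqref{eq:control} with $\lambda=0$, and $G(\Theta_t)=e^{-\lambda t}G(\tilde\Theta_t)$. Hence $\|\frac{\rd}{\rd t}G(\Theta_t)\|\le(L|u_t|+\lambda)\|G(\Theta_t)\|$.

\subsection{Monotonicity of the TD Matrix}

The definition of $\nu^\pi$ gives $\gamma\nu^\pi P^\pi\le\nu^\pi$ and $\nu^\pi\ge(1-\gamma)\phi/2$. Using $2e(x)e(x')\le e(x)^2+e(x')^2$, we obtain for all $e\in\RR^n$ and $\pi\in\Pi$ that
\begin{equation}\label{eq:mono}
\inp{e}{H^\pi e}\ge\frac{1-\gamma}{2}\sum_x\nu^\pi(x)e(x)^2\ge\mu|e|^2,\qquad \mu=\frac{(1-\gamma)^2}{4}\min_x\phi(x)>0 .
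\end{equation}

\section{Proofs of Main Results}

\subsection{Statements of the Supporting Lemmas}

The four lemmas below are proved in \S\ref{app:support}. The first says that every approximate singularity is an exact singularity of a narrow network.

\begin{lemma}[Limits of Singular Networks]\label{lem:compact}
Suppose that $Q(\rho_k)\to q$, that the unit vectors $v_k$ converge to $v$, and that $v_k^\top K(\rho_k)v_k\to0$. Then there are $0\le m\le n+1$ nonzero points $\theta_i$ with
\[
q=\sum_{i=1}^m\Phi(\theta_i),\qquad\nabla f_v(\theta_i)=0\quad(1\le i\le m).
\]
In particular, $v\in N(q)$ and $\inp{v}{q}=0$. Consequently, if $q\notin\Sigma$, then $K(\rho)$ is uniformly positive definite over all $\rho$ whose output lies in some neighborhood of $q$.
\end{lemma}

\begin{lemma}[Invariant Cone]\label{lem:cone}
Let $v\in\RR^n$ and $\ell_0<\max_{|\theta|=1}f_v(\theta)$. There are $\ell>\ell_0$ and $\epsilon>0$ such that the open cone $O=\{\theta:f_v(\theta)>\ell|\theta|^2\}$ is nonempty and is forward invariant under
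\[
\dot\theta_t=\beta_t\nabla f_{v_t}(\theta_t)-\lambda\theta_t
\]
for all continuous $\beta_t>0$ and $v_t$ with $|v_t-v|\le\epsilon$. Along this equation, $\frac{\rd}{\rd t}\log|\theta_t|=2\beta_tf_{v_t}(\theta_t)/|\theta_t|^2-\lambda$.
\end{lemma}

We also use the augmented network $\hat\Phi(\theta)=(\Phi(\theta),|\theta|^2)\in\RR^{n+1}$, whose output is $(Q(\rho),\int|\theta|^2\rd\rho)$. Assumption \ref{asp:nn}(iii) implies $\inp{\one}{\Phi}\ge0$, so $\hat\Phi$ satisfies Assumption \ref{asp:nn} with $\theta'=\theta$ and $B=1$. Lemmas \ref{lem:trans} and \ref{lem:compact} therefore apply to it. We denote its kernel, singular directions and critical values by $\hat K$, $\hat N$ and $\hat\Sigma$.

\begin{lemma}[Generic Instances]\label{lem:generic}
Almost every $(r,\pi_0)\in\cR\times\Pi^\circ$ has the following properties.
\begin{itemize}
\item[(G1)] Each $Q^*(s,\cdot)$ has a unique maximizer.
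\item[(G2)] $Q^*\notin\Sigma$.
\item[(G3)] The value path lies in $\cC$ and is transversal at every $t>0$.
\item[(G4)] The set $\hat N(Q^*,m)$ is countable for every $m\in\RR$, and empty for almost every $m$.
\end{itemize}
\end{lemma}

\begin{lemma}[Robustness of the Actor]\label{lem:actor}
Assume (G1) and $\pi_0\in\Pi^\circ$. There are $\epsilon_1,C>0$ such that the following holds for every $T\in(0,\infty]$. If $\dot\pi_t=\cF(\pi_t,Y(t,\pi_t)+e_t)$ on $[0,T)$, where $e$ is continuous and $\bar e=\sup_{t<T}|e_t|\le\epsilon_1$, then
\[
|\pi_t-\pi^*|+|\dot\pi_t|\le Ce^{-\Delta t/2},\qquad|\pi_t-\bar\pi_t|\le C\bar e\qquad(0\le t<T).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lift}}\label{pf:lift}

\begin{proof}
It suffices to treat $\lambda=0$. Indeed, $\Theta_t$ solves the lifting equation for $q$ with weight decay $\lambda$ exactly when $e^{\lambda t}\Theta_t$ solves it for $e^{2\lambda t}q_t$ without weight decay. The rescaled path stays in the cone $\cC$. It is transversal because $N(sq)=N(q)$ for $s>0$, and because $\inp{v}{q}=0$ for $v\in N(q)$ by Lemma \ref{lem:compact}.

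The initial kernel is invertible. If $K(\bar\rho_0)v=0$, then $\nabla f_v$ vanishes on the support of $\bar\rho_0$, so $f_v\equiv0$. All outputs are then orthogonal to $v$. Since $\cC\ne\emptyset$, this forces $v=0$.

Let $[0,T)$ be the maximal interval of existence of
\[
\dot\Theta_t=G(\Theta_t)u_t,\qquad u_t=K_t^{-1}\dot q_t,
\]
in the set $\{K\succ0\}$, where $\Theta_0$ has law $\bar\rho_0$. By \eqref{eq:QK}, $Q(\Theta_t)=q_t$ on this interval. Suppose that $T<\infty$.

\vskip4pt
\noindent{\bf Step 1: The least eigenvalue tends to zero.}
Let $k_t$ be the least eigenvalue of $K_t$. By \eqref{eq:G}, $\sqrt{k_t}=\min_{|v|=1}\|G(\Theta_t)v\|$ is an $L$-Lipschitz function of $\Theta_t$. Also $\|\dot\Theta_t\|^2=\dot q_t^\top K_t^{-1}\dot q_t\le|\dot q_t|^2/k_t$. Hence $k_t$ is locally Lipschitz, and for almost every $t$,
\[
|\dot k_t|\le2\sqrt{k_t}\cdot L\|\dot\Theta_t\|\le2L|\dot q_t| .
\]
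So $k_t$ has a limit as $t\uparrow T$. If the limit were positive, $\Theta_t$ would have bounded speed and would converge to a point of $\{K\succ0\}$, contradicting maximality. Therefore $k_t\to0$.

\vskip4pt
\noindent{\bf Step 2: The direction of the signal converges.}
Let $w_t$ be a unit eigenvector for $k_t$. By Lemma \ref{lem:compact}, every limit point of $w_t$ as $t\uparrow T$ belongs to $N(q_T)$. Transversality at time $T$ then gives $\liminf_{t\uparrow T}|\inp{w_t}{\dot q_t}|>0$. It follows that
\[
|u_t|\ge|\inp{w_t}{u_t}|=|\inp{w_t}{\dot q_t}|/k_t\longrightarrow\infty .
\]
For $t$ near $T$, the direction $v_t=u_t/|u_t|$ is thus well defined and continuous, and
\begin{equation}\label{eq:vanish}
v_t^\top K_tv_t=\inp{v_t}{\dot q_t}/|u_t|\longrightarrow0 .
\end{equation}
By Lemma \ref{lem:compact} again, the limit set of $v_t$ lies in $N(q_T)$, so it is countable. It is also nonempty and connected, being a nested intersection of nonempty compact connected sets. Hence it is a single point, and $v_t\to v$ for some $v\in N(q_T)$.

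\vskip4pt
\noindent{\bf Step 3: A cone of neurons keeps the kernel positive.}
We have $\inp{v}{q_T}=0$ and $q_T\in\cC$. For small $s>0$, the point $q_T+sv$ is the output of some $\rho$, and then $\int f_v\,\rd\rho=s>0$. So $f_v$ is positive somewhere, and Lemma \ref{lem:cone} applies with $\ell_0=0$. Let $\ell>0$, $\epsilon$ and $O$ be as in that lemma. Choose $t_0<T$ such that, for all $t\in[t_0,T)$,
\[
|v_t-v|\le\epsilon\qquad\text{and}\qquad f_{v_t}(\theta)\ge\tfrac\ell2|\theta|^2\quad\text{for all }\theta\in O .
\]
On the event $\{\Theta_{t_0}\in O\}$, the neuron $\Theta_t$ stays in $O$ and its norm does not decrease. By Euler's identity, $|\nabla f_{v_t}(\theta)|\ge2f_{v_t}(\theta)/|\theta|\ge\ell|\theta|$ on $O$. Therefore
\[
v_t^\top K_tv_t=\EE|\nabla f_{v_t}(\Theta_t)|^2\ge\ell^2\,\EE\bigl[|\Theta_{t_0}|^2;\ \Theta_{t_0}\in O\bigr]\qquad(t_0\le t<T).
\]
The right side is a positive constant, because the law of $\Theta_{t_0}$ has full support. This contradicts \eqref{eq:vanish}, so $T=\infty$.
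\end{proof}

\subsection{Proof of Theorem \ref{thm:ac}}\label{pf:ac}

\begin{proof}
Fix $(r,\pi_0)$ satisfying (G1)--(G3), and fix $\lambda\ge0$. Constants $C$ may change from line to line. They do not depend on $t$, $\eta$, $\rho_0$, or the time $T$ introduced below.

\vskip4pt
\noindent{\bf Step 1: The reference trajectory.}
The lift exists for all time by (G3) and Theorem \ref{thm:lift}. Lemma \ref{lem:actor} with $e=0$ gives
\begin{equation}\label{eq:refdecay}
|\bar Q_t-Q^*|+|\dot{\bar Q}_t|\le Ce^{-\Delta t/2}.
\end{equation}
By (G2) and Lemma \ref{lem:compact}, there are $\kappa,\epsilon_2>0$ such that, for every $\rho$,
\begin{equation}\label{eq:regular}
|Q(\rho)-Q^*|\le2\epsilon_2\quad\Longrightarrow\quad K(\rho)\succeq3\kappa I .
\end{equation}
Choose $T_2$ with $|\bar Q_t-Q^*|\le\epsilon_2$ for $t\ge T_2$. The kernel of the lift is continuous and positive definite on $[0,T_2]$. After decreasing $\kappa$, we therefore have $K(\bar\rho_t)\succeq3\kappa I$ for all $t\ge0$.

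Take an optimal coupling $(\Theta_0,\bar\Theta_0)$ of $\rho_0$ and $\bar\rho_0$, and let $\Theta_t$ and $\bar\Theta_t$ be the corresponding solutions in $\HH$. Put
\[
K_t=K(\Theta_t),\qquad Y_t=Y(t,\pi_t),\qquad e_t=Q_t-Y_t,\qquad u_t=\eta\delta_t=-\eta H^{\pi_t}e_t .
\]
For $\zeta\le1$ we have $|e_0|+\|K_0-K(\bar\rho_0)\|\le C\zeta$. Let $\epsilon\le\min\{1,\epsilon_1\}$ be a constant fixed in Step 2. Let $T$ be the supremum of the times up to which the solution exists and
\begin{equation}\label{eq:boot}
K_t\succeq\kappa I,\qquad|e_t|\le\epsilon .
\end{equation}
If $\zeta$ is small, then $T>0$. Steps 2 and 3 concern $t<T$. There $Q_t$ is bounded, so $\|K_t\|\le C$ by \eqref{eq:G}.

\vskip4pt
\noindent{\bf Step 2: The critic tracks its target.}
By \eqref{eq:QK} and Lemma \ref{lem:actor},
\[
\dot e_t=-\eta K_tH^{\pi_t}e_t-b_t,\qquad b_t=\dot Y_t+2\lambda Q_t,\qquad|b_t|\le C(e^{-\Delta t/2}+\lambda).
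\]
Let $U_t=e_t^\top K_t^{-1}e_t$. From \eqref{eq:QK} and \eqref{eq:mono}, for almost every $t$,
\begin{align*}
\dot U_t&=-2\eta\inp{e_t}{H^{\pi_t}e_t}-2e_t^\top K_t^{-1}b_t-e_t^\top K_t^{-1}\dot K_tK_t^{-1}e_t\\
&\le-2\eta\mu|e_t|^2+C_1|e_t||b_t|+C_1(\eta|e_t|+\lambda)|e_t|^2 .
\end{align*}
The constant $C_1$ does not depend on the choice of $\epsilon\le1$. Fix $\epsilon\le\mu/(2C_1)$, and take $\eta\ge2C_1\lambda/\mu$. Then $\dot U_t\le-\eta\mu|e_t|^2+C_1|e_t||b_t|$. Since $\kappa U_t\le|e_t|^2\le CU_t$, it follows, with $\beta=\mu\kappa/2$, that
\[
\frac{\rd}{\rd t}\sqrt{U_t}\le-\beta\eta\sqrt{U_t}+C|b_t|\qquad\text{for almost every $t$ with }U_t>0 .
\]
Take also $\eta\ge\Delta/\beta$. Integration gives
\begin{equation}\label{eq:error}
|e_t|\le C\Bigl(\zeta e^{-\beta\eta t}+\frac{e^{-\Delta t/2}+\lambda}{\eta}\Bigr),\qquad|u_t|\le C\bigl(\eta e^{-\beta\eta t}+e^{-\Delta t/2}+\lambda\bigr).
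\end{equation}
In particular $|e_t|\le C\zeta$. Lemma \ref{lem:actor} then gives $|\pi_t-\bar\pi_t|\le C\zeta$, so $E_t=Q_t-\bar Q_t$ satisfies
\begin{equation}\label{eq:E}
\sup_{t<T}|E_t|\le C\zeta .
\end{equation}

\vskip4pt
\noindent{\bf Step 3: The features track the lift.}
Let $\tau=\infty$ if $\lambda=0$, and otherwise let $\tau>T_2$ be any fixed finite number. In this step $t<\min\{T,\tau\}$, and constants may depend on $\tau$.

Put $R=GK^{-1}$. By \eqref{eq:G}, $R$ is bounded and Lipschitz on any subset of $\HH$ where $Q$ is bounded and $K\succeq\kappa I$. By \eqref{eq:QK}, the critic is exactly the lift of its own output path:
\[
\dot\Theta_t=R(\Theta_t)(\dot Q_t+2\lambda Q_t)-\lambda\Theta_t,\qquad\dot Q_t+2\lambda Q_t=K_tu_t .
\]
Subtracting the equation for $\bar\Theta_t$ gives
\[
\frac{\rd}{\rd t}(\Theta_t-\bar\Theta_t)=\bigl(R(\Theta_t)-R(\bar\Theta_t)\bigr)K_tu_t-\lambda(\Theta_t-\bar\Theta_t)+R(\bar\Theta_t)(\dot E_t+2\lambda E_t).
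\]
The curve $\bar\Theta$ has finite length on $[0,\tau)$. For $\lambda=0$ this follows from \eqref{eq:refdecay}. Hence $R(\bar\Theta_t)$ has bounded variation on $[0,\tau)$. Integrating the term $R(\bar\Theta_t)\dot E_t$ by parts and using \eqref{eq:E}, we obtain
\[
\|\Theta_t-\bar\Theta_t\|\le C\zeta+C\int_0^t(|u_s|+\lambda)\|\Theta_s-\bar\Theta_s\|\,\rd s .
\]
By \eqref{eq:error}, $\int_0^t(|u_s|+\lambda)\,\rd s\le C$. Gr\"onwall's inequality yields
\begin{equation}\label{eq:close}
\|\Theta_t-\bar\Theta_t\|\le C\zeta\qquad(t<\min\{T,\tau\}).
\end{equation}

\vskip4pt
\noindent{\bf Step 4: Conclusion.}
Use Step 3 with $\tau=T_2+1$ if $\lambda>0$, and choose $\zeta_0$ small. For $\zeta\le\zeta_0$ and $t<T$ we then have $|e_t|\le\epsilon/2$ and $K_t\succeq2\kappa I$. The kernel bound follows from \eqref{eq:close} when $t\le T_2$, and from \eqref{eq:regular} and \eqref{eq:E} when $t\ge T_2$.

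If $T$ were finite, then $u_t$ would be bounded on $[0,T)$. The right side of \eqref{eq:control} would have linear growth in $\Theta_t$, so the solution would extend past $T$. By continuity, \eqref{eq:boot} would persist for a while, contradicting the definition of $T$. Hence $T=\infty$.

Part (i) now follows from Lemma \ref{lem:actor}, \eqref{eq:boot} and \eqref{eq:error}. The bounds in (ii) follow from \eqref{eq:close}, with arbitrary finite $\tau$ if $\lambda>0$. If $\lambda=0$, then $\|\dot\Theta_t\|\le C|u_t|$ and $\|\dot{\bar\Theta}_t\|\le C|\dot{\bar Q}_t|$ are integrable on $[0,\infty)$. Both curves thus converge in $\HH$, and their laws converge in $W_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:norm}}\label{pf:norm}

\begin{proof}
Assume (G1)--(G4). For $\Theta\in\HH$ with invertible kernel, put
\[
p=2K^{-1}Q,\qquad Z=\Theta-Gp .
\]
By \eqref{eq:G}, $G^*Z=0$. The gradient of $\inp{(p,-\frac12)}{\hat\Phi(\theta)}$ is $\nabla f_p(\theta)-\theta$. Hence
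\begin{equation}\label{eq:pyth}
\|\Theta\|^2=2\inp{p}{Q}+\|Z\|^2,\qquad\|Z\|^2=\hat v^\top\hat K\hat v\quad\text{with }\hat v=(p,-\tfrac12).
\end{equation}
Along \eqref{eq:control} we have $\inp{\Theta}{Gu}=\inp{p}{Ku}=\inp{p}{\dot Q+2\lambda Q}$, and therefore
\begin{equation}\label{eq:energy}
\frac{\rd}{\rd t}\|\Theta_t\|^2=2\inp{p_t}{\dot Q_t}-2\lambda\|Z_t\|^2 .
\end{equation}

\vskip4pt
\noindent{\bf Step 1: The multiplier of the lift converges.}
In Steps 1 and 2, $p_t$, $Z_t$ and $u_t$ refer to the lift $\bar\Theta_t$. Its kernel is bounded above and below, so $p_t$ is bounded. By \eqref{eq:refdecay} and \eqref{eq:energy}, $\|\bar\Theta_t\|^2$ has a finite limit $m_\infty$, and $\int_0^\infty\|Z_t\|^2\rd t<\infty$. The lift then has bounded speed, so $Z_t=\bar\Theta_t-2R(\bar\Theta_t)\bar Q_t$ is Lipschitz in $t$. Hence $Z_t\to0$.

By \eqref{eq:pyth} and Lemma \ref{lem:compact} for $\hat\Phi$, every limit point of $\hat v_t/|\hat v_t|$ lies in $\hat N(Q^*,m_\infty)$. This set is countable by (G4), and the limit set is connected. So $\hat v_t/|\hat v_t|$ converges. Its last coordinate is bounded away from zero, so $p_t$ converges to some $p_\infty$. By \eqref{eq:pyth},
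\begin{equation}\label{eq:dual}
m_\infty=2\inp{p_\infty}{Q^*}.
\end{equation}

\vskip4pt
\noindent{\bf Step 2: The limit certifies minimality.}
We have $u_t=\lambda p_t+K(\bar\rho_t)^{-1}\dot{\bar Q}_t\to\lambda p_\infty$. Suppose that $\max_{|\theta|=1}f_{p_\infty}(\theta)>\frac12$. Apply Lemma \ref{lem:cone} with $v=p_\infty$, $\ell_0=\frac12$, $\beta_t=\lambda$ and $v_t=u_t/\lambda$. After some time $t_0$, neurons in $O$ stay in $O$ and satisfy
\[
\frac{\rd}{\rd t}\log|\theta_t|\ge\frac{\lambda(2\ell-1)}{2}>0 .
\]
Since $\bar\rho_{t_0}(O)>0$, the second moment would be unbounded, which contradicts Step 1. Thus $2f_{p_\infty}(\theta)\le|\theta|^2$ for all $\theta$.

Integrating this inequality against any $\rho$ with $Q(\rho)=Q^*$, and using \eqref{eq:dual}, gives $\cB(Q^*)\ge m_\infty$. Conversely, $\cB$ is convex and finite on the open set $\cC$, so it is continuous at $Q^*$. Hence $\cB(Q^*)=\lim_t\cB(\bar Q_t)\le m_\infty$. This proves the first claim.

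\vskip4pt
\noindent{\bf Step 3: Finite $\eta$.}
Now let $p_t$, $Z_t$ and $u_t$ refer to the actual critic $\Theta_t$, with $\zeta\le\zeta_0$. By (G4), we may choose $m\in(m_\infty,m_\infty+\varepsilon)$ with $(Q^*,m)\notin\hat\Sigma$. By Lemma \ref{lem:compact}, \eqref{eq:pyth} and $|\hat v|\ge\frac12$, there is $g\in(0,m-m_\infty)$ such that
\begin{equation}\label{eq:barrier}
|Q_t-Q^*|\le g\ \text{ and }\ \bigl|\|\Theta_t\|^2-m\bigr|\le g\quad\Longrightarrow\quad\|Z_t\|^2\ge g .
\end{equation}
For $t\ge1$, \eqref{eq:error} gives $|u_t|\le C$, and then \eqref{eq:QK} gives $|p_t|+|\dot p_t|\le C$ almost everywhere. Define $\cE_t=\|\Theta_t\|^2-2\inp{p_t}{Q_t-Q^*}$. By \eqref{eq:energy}, there is $C_2\ge1$, independent of $\eta$ and $\rho_0$, such that for $t\ge1$,
\[
\bigl|\cE_t-\|\Theta_t\|^2\bigr|\le C_2|Q_t-Q^*|,\qquad\dot\cE_t\le-2\lambda\|Z_t\|^2+C_2|Q_t-Q^*|\quad\text{almost everywhere}.
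\]
By Theorem \ref{thm:ac} and Step 1, we can choose $T_\varepsilon\ge1$ large and then $\zeta_\varepsilon$ small so that, for $\zeta\le\zeta_\varepsilon$,
\[
\|\Theta_{T_\varepsilon}\|^2<m-g,\qquad C_2|Q_t-Q^*|\le\tfrac12\min\{1,\lambda\}\,g\quad(t\ge T_\varepsilon).
\]
Then $\cE_{T_\varepsilon}<m-g/2$. By \eqref{eq:barrier}, $\dot\cE_t<0$ for almost every $t\ge T_\varepsilon$ with $|\cE_t-m|\le g/2$. Since $\cE$ is locally Lipschitz, it never exceeds $m-g/2$ after time $T_\varepsilon$. Therefore $\|\Theta_t\|^2\le m<\cB(Q^*)+\varepsilon$ for all $t\ge T_\varepsilon$.
\end{proof}

\section{Proofs of Supporting Lemmas}\label{app:support}

\subsection{Proof of Lemma \ref{lem:ex}}\label{pf:ex}

\begin{proof}
(a) Write $\bar x=(x,1)$. Property (i) is immediate. For $I\subseteq\cX$, let $\Psi_I$ have coordinates $\alpha(\theta^\top\bar x)^2$ for $x\in I$, and zero otherwise. At a given $\theta$, the maps $\Phi$ and $\Psi_I$ agree to first order for $I=\{x:\theta^\top\bar x>0\}$. This proves (ii).

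For (iii), put $y_x=(\theta^\top\bar x)_+$. The system
\[
\theta'^\top\bar x=y_x\quad(x\in I),\qquad\theta'^\top\bar x\le0\quad(x\notin I)
\]
is solved by $\theta$, and all its solutions have the same $(\Phi,\nabla\Phi)$. By Lemma \ref{lem:hoffman} and the finiteness of the family of sets $I$, it has a solution with $|\theta'|^2\le C|y|^2=C\inp{\one}{\Phi(\theta)}/\alpha$.

For small $\epsilon>0$, the neuron $\theta=(x,\epsilon-1)$ is active at $x$ and at no other input. So the outputs fill the nonnegative orthant. A positive reward has $Q^\pi\ge r>0$ for every $\pi$. Finally, for a standard Gaussian $\theta$ we have $\EE(\theta^\top\bar x)_+^2=|\bar x|^2/2=1$.

(b) Properties (i) and (ii) are inherited from $\sigma_0$. Property (iii) holds with $\theta'=\theta$ by the choice of $b$. The set $\{\sigma_0(\cdot\,;\theta):|\theta|=1\}$ is symmetric and spans $\RR^n$, so its convex hull contains a ball around the origin. Hence $\one\in\cC$. Adding a constant $h$ to the reward adds $h\one/(1-\gamma)$ to every $Q^\pi$. The family $\{Q^\pi\}$ is bounded and $\cC$ is an open cone, so the shifted family lies in $\cC$ for large $h$.
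\end{proof}

\subsection{Proof of Lemma \ref{lem:compact}}

\begin{proof}
The case $\Phi\equiv0$ is trivial, so we exclude it. The kernels $K(\rho_k)$ are bounded by \eqref{eq:G}, so $v^\top K(\rho_k)v\to0$. Consider the $2$-homogeneous map $\Gamma(\theta)=(\Phi(\theta),|\nabla f_v(\theta)|^2)\in\RR^{n+1}$ and the compact set
\[
A=\bigl\{\Gamma(\theta):|\theta|^2\le B,\ \inp{\one}{\Phi(\theta)}=1\bigr\}.
\]
By Assumption \ref{asp:nn}(iii) and homogeneity, every $\Gamma(\theta)$ is a nonnegative multiple of a point of $A$. The convex hull of $A$ is compact and does not contain the origin, so the convex cone generated by $A$ is closed. This cone contains each $\int\Gamma\,\rd\rho_k$, and hence their limit $(q,0)$.

By Carath\'eodory's theorem for cones and homogeneity, $(q,0)=\sum_{i=1}^m\Gamma(\theta_i)$ with $m\le n+1$ and $\theta_i\ne0$. The last coordinate gives $\nabla f_v(\theta_i)=0$ for every $i$. The uniform measure on the points $\sqrt m\,\theta_i$, or the Dirac mass at the origin if $m=0$, shows that $v\in N(q)$. Euler's identity gives $f_v(\theta_i)=0$, so $\inp{v}{q}=0$. The last assertion of the lemma follows by contradiction and compactness of the unit sphere.
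\end{proof}

\subsection{Proof of Lemma \ref{lem:trans}}\label{pf:trans}

\begin{proof}
For $0\le m\le n+1$ and indices $j_1,\dots,j_m$, consider the real-analytic set
\[
\Bigl\{(\theta_1,\dots,\theta_m,v)\in(\RR^D\setminus\{0\})^m\times\RR^n:\ |v|^2=1,\ \nabla\Psi_{j_i}(\theta_i)v=0\text{ for all }i\Bigr\}
\]
and the map $F=\sum_i\Psi_{j_i}(\theta_i)$ on it. By Lemma \ref{lem:strat}, these finitely many sets decompose into countably many smooth manifolds $W_k$. Let $F_k$ and $v_k$ be the restrictions of $F$ and of the coordinate $v$ to $W_k$. The defining equations and Lemma \ref{lem:compact} give, respectively,
\begin{equation}\label{eq:cover}
\operatorname{im}\rd F_k(w)\subseteq v_k(w)^\perp\quad(w\in W_k),\qquad N(q)\subseteq\bigcup_k\{v_k(w):F_k(w)=q\}.
\end{equation}
Thus every point of $W_k$ is a critical point of $F_k$. By Sard's theorem, $\Sigma\subseteq\bigcup_kF_k(W_k)$ is null.

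For each $k$, the map $(t,w,\xi)\mapsto q(t,\xi)-F_k(w)$ is a submersion. By Lemma \ref{lem:sard}, for almost every $\xi$ and all $k$, zero is a regular value of $(t,w)\mapsto q(t,\xi)-F_k(w)$. Fix such a $\xi$ and any $t\in I$, and write $q_t=q(t,\xi)$. If $F_k(w)=q_t$, regularity means that
\[
\RR\,\dot q_t+\operatorname{im}\rd F_k(w)=\RR^n .
\]
By \eqref{eq:cover}, this forces $\inp{v_k(w)}{\dot q_t}\ne0$ and $\operatorname{rank}\rd F_k(w)=n-1$.

It remains to prove that $N(q_t)$ is countable. The rank of $\rd F_k$ is lower semicontinuous and never exceeds $n-1$, so it equals $n-1$ near $w$. By the constant rank theorem, $F_k$ maps some neighborhood $U$ of $w$ submersively onto an embedded hypersurface. For every $w'\in U$ with $F_k(w')=q_t$, the vector $v_k(w')$ is a unit normal to this hypersurface at $q_t$. Hence $v_k(w')=\pm v_k(w)$. Countably many such neighborhoods cover $F_k^{-1}(q_t)$, and \eqref{eq:cover} finishes the proof.
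\end{proof}

\subsection{Proof of Lemma \ref{lem:cone}}

\begin{proof}
Let $\nabla_S$ denote the gradient on the unit sphere $S$ of $\RR^D$. By Assumption \ref{asp:nn}(ii), every critical value of $f_v|_S$ is a critical value of one of the smooth functions $\inp{v}{\Psi_j}|_S$. By Sard's theorem, there is $\ell\in(\ell_0,\max_Sf_v)$ that is not a critical value. By compactness, $|\nabla_Sf_v|\ge g$ on $S\cap\{f_v=\ell\}$ for some $g>0$. Choose $\epsilon$ with $L\epsilon\le g/2$.

By homogeneity, $\omega_t=\theta_t/|\theta_t|$ satisfies $\dot\omega_t=\beta_t\nabla_Sf_{v_t}(\omega_t)$. Whenever $f_v(\omega_t)=\ell$,
\[
\frac{\rd}{\rd t}f_v(\omega_t)\ge\beta_t|\nabla_Sf_v(\omega_t)|\bigl(|\nabla_Sf_v(\omega_t)|-L\epsilon\bigr)>0 .
\]
So $f_v(\omega_t)$ cannot reach $\ell$ from above. The formula for $\log|\theta_t|$ follows from Euler's identity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:generic}}

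\begin{proof}
We have $Q^*=(I-\gamma P^\pi)^{-1}r$ for one of the finitely many deterministic policies $\pi$. Hence a null set of values of $Q^*$ corresponds to a null set of rewards. This proves (G1), since ties lie on hyperplanes. It also proves (G2), since $\Sigma$ is null. For (G4), apply Lemma \ref{lem:trans} to $\hat\Phi$ and the submersion $(m,\xi)\mapsto(\xi,m)$ on $\RR\times\RR^n$, and apply Fubini's theorem to the null set $\hat\Sigma$.

For (G3), let $t>0$. Then $\bar Q_t$ is a convex combination of the output $\bar Q_0$ and of $Q^{\bar\pi_t}\in\cC$, with positive weight on the latter. So $\bar Q_t\in\cC$. The solution of \eqref{eq:ideal} is smooth in $(t,r,\pi_0)$. For fixed $t$, the flow map $(r,\pi_0)\mapsto(r,\bar\pi_t)$ is a diffeomorphism of $\cR\times\Pi^\circ$. The map $(r,\pi)\mapsto Y(t,\pi)$ has the invertible partial derivative $c(t)(I-\gamma P^\pi)^{-1}$ in $r$. Thus $(t,r,\pi_0)\mapsto\bar Q_t$ is a submersion on $(0,\infty)\times\cR\times\Pi^\circ$, and Lemma \ref{lem:trans} applies.
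\end{proof}

\subsection{Proof of Lemma \ref{lem:actor}}

\begin{proof}
We first show that $\bar\pi_t\to\pi^*$. Let $d^*$ be the normalized discounted state visitation measure of $\pi^*$ from a uniform initial state. For $t\ge1$, Lemma \ref{lem:pdl} gives
\[
\frac{\rd}{\rd t}\sum_sd^*(s)\log\bar\pi_t(a^*(s)\,|\,s)=\frac{1-\gamma}{|\cS|}\sum_s\bigl(V^*(s)-V^{\bar\pi_t}(s)\bigr).
\]
The differentiated quantity is at most zero. The right side is nonnegative, so it is integrable. It is also Lipschitz in $t$, so it tends to zero. Hence $\bar Q_t\to Q^*$.

For $a\ne a^*(s)$, consider the ratios $z_t(s,a)=\pi_t(a\,|\,s)/\pi_t(a^*(s)\,|\,s)$. They are smooth coordinates near $\pi^*$. With $Q_t=Y(t,\pi_t)+e_t$, they satisfy
\[
\dot z_t(s,a)=-g_t(s,a)z_t(s,a),\qquad g_t(s,a)=Q_t(s,a^*(s))-Q_t(s,a).
\]
Let $\bar z$ and $\bar g$ be the same quantities for \eqref{eq:ideal}. Since $\liminf_t\bar g_t\ge\Delta$ coordinatewise, $\bar z_t\to0$.

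Choose $z_*>0$ such that $|Q^\pi-Q^*|\le\Delta/8$ whenever all ratios of $\pi$ are at most $z_*$. Choose $T_1\ge1$ with $\bar z_{T_1}\le z_*/2$. On $[0,T_1]\cap[0,T)$, Gr\"onwall's inequality gives $|\pi_t-\bar\pi_t|\le C\bar e$. This settles the case $T\le T_1$.

Otherwise, take $\epsilon_1\le\Delta/8$ so small that $z_{T_1}<z_*$. For $t\ge T_1$ we have $g_t\ge\Delta/2$ as long as $z_t\le z_*$. So this condition persists, and $z_t\le z_*e^{-\Delta(t-T_1)/2}$. This bounds $|\pi_t-\pi^*|$. It also bounds $|\dot\pi_t|$, because $\cF(\pi^*,\cdot)=0$ and $Q_t$ is bounded. Finally, for $t\ge T_1$ and coordinatewise,
\[
\frac{\rd}{\rd t}(z_t-\bar z_t)=-g_t(z_t-\bar z_t)-(g_t-\bar g_t)\bar z_t,\qquad|g_t-\bar g_t|\le C\bigl(\bar e+|z_t-\bar z_t|\bigr).
\]
Since $g_t\ge0$ and $|\bar z_t|$ is integrable, Gr\"onwall's inequality gives $|z_t-\bar z_t|\le C\bar e$ uniformly in $t$.
\end{proof}

\section{Auxiliary Lemmas}

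\begin{lemma}[Stratification; see \citealp{bm}, \S2]\label{lem:strat}
The common zero set of finitely many real-analytic functions on an open subset of a Euclidean space is a countable union of real-analytic submanifolds.
\end{lemma}

\begin{lemma}[Sard's Theorem and Parametric Transversality; \citealp{gp}]\label{lem:sard}
The critical values of a smooth map from a manifold to $\RR^n$ form a null set. If $X$ and $\Xi$ are manifolds without boundary and $h:X\times\Xi\to\RR^n$ is a smooth submersion, then zero is a regular value of $h(\cdot,\xi)$ for almost every $\xi\in\Xi$.
\end{lemma}

\begin{lemma}[\citealp{hoffman}]\label{lem:hoffman}
For every real matrix $A$ there is a constant $C_A$ such that each consistent system $A\theta\le b$ has a solution with $|\theta|\le C_A|(-b)_+|$.
\end{lemma}

\begin{lemma}[Performance Difference; \citealp{kl}]\label{lem:pdl}
Let $d'$ be the normalized discounted state visitation measure of a policy $\pi'$ from an initial distribution $d_0$. For every policy $\pi$,
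\[
(1-\gamma)\sum_sd_0(s)\bigl(V^{\pi'}(s)-V^\pi(s)\bigr)=\sum_{s,a}d'(s)\,\pi'(a\,|\,s)\bigl(Q^\pi(s,a)-V^\pi(s)\bigr).
\]
\end{lemma}

\section{Conclusions and Limitations}

For the networks considered here, two-timescale AC does not need a critic that stays near its initialization. It is enough for the critic to stay near its target, because a generic value path can be followed without losing the invertibility of the kernel. This gives exact global optimality at every output scale, and it determines the representation both with and without weight decay.

The results have several limits. The MDP is finite, and the dynamics are the expected ones in continuous time. The proof uses the warm-up, and we make no claim about TD started with a large Bellman error. Assumption \ref{asp:nn} does not cover the ordinary ReLU, signed networks without the term $b|\theta|^2$, or the bounded neurons of \citet{source}. Finally, the lower bound on the kernel comes from a compactness argument. We therefore obtain no explicit bound on the constant $C$, on the required timescale ratio, or on the required width, and all three may be very large.

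\end{document}
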